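# Exact Oracle Inequalities for Compressed Sensing with Any Fraction of Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a signal $x_0\in\mathbb R^n$ and a corruption $f_0\in\mathbb R^m$ from Gaussian measurements $b=Ax_0+f_0+e$ with $e\sim\mathcal N(0,\sigma^2I_m)$. The oracle inequality in [L. Yin and P. Li, J. Comput. Math., 43 (2025), 461–492] loses a factor of order $\log(n+m)$ and allows only a small fraction of corrupted measurements. We prove an oracle inequality with leading constant $1+\varepsilon$ for a polynomial-time estimator. It holds for $m\gtrsim s\log(\mathrm en/s)$, where $s$ is the sparsity of the signal, and for any fixed fraction below one of arbitrarily large corruptions. The benchmark is $\mathcal R(x_0,\tau_0)+\mathcal R(f_0,\sigma)$. Here $\mathcal R(\theta,\tau)$ is an oracle risk for denoising $\theta$ at noise level $\tau$, and $\tau_0^2=\sigma^2/(1-\mathcal R(f_0,\sigma)/(m\sigma^2))$. A lower bound for each pair $(x_0,f_0)$ shows that the leading constant and both noise levels are optimal up to factors $1\pm\varepsilon$. We also obtain the exact asymptotic minimax risk for sparse signals at every corruption fraction.

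*Mathematics subject classification:* 94A12, 62C12, 62C20.

*Key words:* Corrupted compressed sensing, Oracle inequality, Empirical Bayes, Fisher information.

## 1. Introduction

### 1.1. Corrupted compressed sensing problem

We consider the observations

$$b=Ax_0+f_0+e,\qquad a_{ij}\sim\mathcal N(0,1/m),\qquad e\sim\mathcal N(0,\sigma^2I_m).\tag{1.1}$$

The entries of $A\in\mathbb R^{m\times n}$ and $e$ are independent, and $\sigma$ is known. The signal $x_0$ and the corruption $f_0$ are fixed unknown vectors, and the entries of $f_0$ may be arbitrarily large. Throughout, $L=\log(n+m)$.

Without noise, both vectors can be recovered by minimizing $\|x\|_1+\lambda\|f\|_1$ subject to $Ax+f=b$. This program was studied by Laska *et al.* [16], Wright and Ma [26], Nguyen and Tran [21] and Li [17].

For noisy data, the known results are mostly rates over classes of $s$-sparse signals and $t$-sparse corruptions. If $t/m$ is small, the works [6, 18, 24] lead to

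$$\|\hat x-x_0\|_2^2\lesssim\sigma^2\big(s\log(\mathrm en/s)+t^2\log^2(m/t)/m\big),$$

even when $f_0$ depends on $(A,e)$. For a corruption independent of $A$ that spares a fraction $\alpha$ of the measurements, d'Orsi *et al.* [8] obtained the rate $\alpha^{-2}\sigma^2s\log n$.

### 1.2. Oracle inequalities

An oracle inequality bounds the error at each individual signal. Donoho and Johnstone [7] proved such a bound for direct observations, and Candès and Tao [5] for compressed sensing. Yin and Li [27, Theorems 2.1 and 2.2] treated the model (1.1). For $m\gtrsim(s+t)\log((n+m)/(s+t))$, they showed that the extended Dantzig selector and the extended Lasso satisfy

$$\|\hat x-x_0\|_2^2+\|\hat f-f_0\|_2^2\lesssim L\Big[\sum_i\min\{x_0(i)^2,\sigma^2\}+\sum_j\min\{\lambda^2f_0(j)^2,\sigma^2\}\Big]\tag{1.2}$$

with failure probability of order $L^{-1/2}$.

Exact constants are known when $f_0=0$ and $s\log(n/s)=o(m)$. The minimax risk is then $(2+o(1))\sigma^2s\log(n/s)$ [11, 23]. It falls to $(1+o(1))\sigma^2s$ when the nonzero entries are large [19]. So the factor $L$ is needed for some signals and wasteful for others, and an exact inequality requires a finer benchmark.

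We use a version of Robbins' compound oracle [14, 22]. Let $Z\sim\mathcal N(0,1)$ be independent of $X\sim G$, and put

$$\operatorname{mmse}(G,\tau)=\inf_g\mathbb E\big(g(X+\tau Z)-X\big)^2.$$

**Definition 1.1.** *For $\theta\in\mathbb R^N$, let $G_\theta$ be the empirical distribution of its entries. For $T\ge0$, let $\Pi_T(\theta)$ be the set of probability measures that coincide with $G_\theta$ on $[-T,T]$. The oracle risk and the effective noise level are*

$$\mathcal R_T(\theta,\tau)=N\sup_{G\in\Pi_T(\theta)}\operatorname{mmse}(G,\tau),\qquad \tau_0^2=\frac{\sigma^2}{1-\mathcal R_T(f_0,\sigma)/(m\sigma^2)}.$$

This oracle observes $\theta$ directly in noise of level $\tau$, and it knows the histogram of the entries of size at most $T$. If $\|\theta\|_\infty\le T$, then $\mathcal R_T(\theta,\tau)$ is the risk of the best rule that applies one function to every coordinate, chosen with knowledge of $\theta$. The oracle risk is nondecreasing in $\tau$ and at most $N\tau^2$.

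Empirical Bayes methods for linear regression have been studied recently, for example in [9, 12]. We know of no inequality with this benchmark for the model (1.1).

### 1.3. Our contributions

First, we construct a polynomial-time estimator whose mean squared error, on an event of probability at least $1-\exp(-cm)$, is at most

$$(1+\varepsilon)\big[\mathcal R_T(x_0,(1+\varepsilon)\tau_0)+\mathcal R_T(f_0,(1+\varepsilon)\sigma)\big]+O(\sigma T+\sigma^2\sqrt L).$$

See Theorem 2.1. The corruption need not be sparse, so the result covers a range in which $[A,I]$ has no restricted isometry property of the required order. The same procedure gives a stronger form of (1.2), see Theorem 2.2.

Second, we prove a corresponding lower bound for all estimators, see Theorem 3.1. Thus the effect of the corruption on signal recovery is described by the single number $\tau_0$. Theorem 3.2 gives the resulting minimax constant.

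Several ingredients are borrowed. Debiasing a pilot estimate on fresh rows appears in [20]. Learning the score function is the principle of adaptive estimation [1, 10], and learning it by regression on added noise is denoising score matching [25]. Splitting an observation into two replicates and regressing one on the other was proposed for empirical Bayes estimation in [13]. The relation between Bayes risk and Fisher information is Brown's identity [4]. For its use with least favorable mixtures, see [2].

### 1.4. Organization and notations

Section 2 contains the oracle inequalities, Section 3 the lower bounds, and Section 4 some comments.

The vector $x_{\max(s)}$ keeps the $s$ largest entries of $x$ in absolute value, and $x_{-\max(s)}=x-x_{\max(s)}$. A subscript $J\subset\{1,\dots,m\}$ selects rows. The standard normal density is $\phi$. We use Gaussian concentration, Hoeffding's inequalities, symmetrization and the contraction principle in their standard forms [3].

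## 2. Oracle Inequalities for Sparse and Approximately Sparse Signal

Fix $\varepsilon\in(0,1)$, $\alpha\in(0,1]$ and $T\ge0$. Our only assumption on the corruption is

$$\#\big\{j:|f_0(j)|\le\min\{T,\sigma/\alpha\}\big\}\ge\alpha m.\tag{2.1}$$

For the signal, we assume that for some $1\le s\le n$,

$$m\ge K_1\Big(s\log\frac{\mathrm en}{s}+\frac{\|(x_0)_{-\max(s)}\|_2^2+T^2}{\sigma^2}\Big).\tag{2.2}$$

The positive constants $c,K_1,\dots,K_4$ below depend only on $\varepsilon$ and $\alpha$.

**Theorem 2.1.** *There is a randomized polynomial-time estimator $(\hat x,\hat f)$, computed from $A,b,\sigma,T,\varepsilon,\alpha$, with the following property. Under (1.1), (2.1) and (2.2), there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\exp(-cm)$ such that*

$$\mathbb E\big[\|\hat x-x_0\|_2^2\,1_\Omega\big]\le(1+\varepsilon)\mathcal R_T(x_0,(1+\varepsilon)\tau_0)+K_2(\sigma T+\sigma^2\sqrt L),\tag{2.3}$$

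$$\begin{aligned}\mathbb E\big[(\|\hat x-x_0\|_2^2+\|\hat f-f_0\|_2^2)1_\Omega\big]\le{}&(1+\varepsilon)\big[\mathcal R_T(x_0,(1+\varepsilon)\tau_0)+\mathcal R_T(f_0,(1+\varepsilon)\sigma)\big]\\&+K_2(\sigma T+\sigma^2\sqrt L).\end{aligned}\tag{2.4}$$

*Both bounds hold without $1_\Omega$ if $\exp(-cm)(\|x_0\|_2^2+\|f_0\|_2^2)$ is added on the right.*

The next theorem is stated in terms of the ideal risks in (1.2). Put

$$s_0=\sum_i\min\{x_0(i)^2/\sigma^2,1\},\qquad t_0=\sum_j\min\{f_0(j)^2/\sigma^2,1\}.$$

**Theorem 2.2.** *Take $T=\sigma/\alpha$ in Theorem 2.1.*

*(i) The left side of (2.4) is at most*

$$2(1+\varepsilon)^3\Big[\tau_0^2s_0\log\frac{\mathrm en}{s_0}+\sigma^2t_0\log\frac{\mathrm em}{t_0}\Big]+K_4\sigma^2\sqrt L.$$

*(ii) Replace $(\hat x,\hat f)$ by zero whenever its Euclidean norm is at most $K_3\sigma\sqrt L$. Then, with probability at least $1-1/(n+m)$,*

$$\|\hat x-x_0\|_2^2+\|\hat f-f_0\|_2^2\le K_4\Big[\sum_i\min\{x_0(i)^2,\sigma^2L\}+\sum_j\min\{f_0(j)^2,\sigma^2L\}\Big].$$

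We now describe the estimator. By scaling, we take $\sigma=1$ here and in all proofs. Let $Q$ be a large integer depending on $(\varepsilon,\alpha)$, and set

$$\eta=1/Q,\qquad W=T+Q^2\sqrt L,\qquad D=2QW+1.$$

Let $k$ be the largest integer in $[1,n]$ with $K_1k\log(\mathrm en/k)\le m$.

For $U$ uniform on $[0,1]$, let $[y]$ be the point of the grid $\eta(\mathbb Z+U)$ nearest to $y$. Functions of one variable act on vectors coordinatewise. For a vector $y$, let $P_y$ be the orthogonal projection onto

$$\{g([y]):g\text{ vanishes outside }[-W,W]\}.$$

It averages within grid cells and has rank at most $D$. With fresh $U$ and $z\sim\mathcal N(0,I)$, define the denoiser

$$\mathcal D(y,\tau)=P_{y'}y''+(I-P_{y'})[y'],\qquad y'=y+\sqrt\eta\,\tau z,\qquad y''=y-\tau z/\sqrt\eta.$$

Split the rows uniformly at random into folds $J_1,\dots,J_Q$ whose sizes differ by at most one, and put $J_{Q+1}=J_1$. For $q=1,\dots,Q$, do the following.

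(i) With $S=J_{q+1}$ and $\lambda=Q^6\sqrt{mk}/(2|S|)$, let $\tilde x$ minimize $\|x\|_1+\lambda\|b_S-A_Sx\|_1$.

(ii) Let $J$ be the complement of $J_q\cup J_{q+1}$. With fresh $U$ and $z$, compute

$$r=b_J-A_J\tilde x+\sqrt\eta\,z,\qquad\psi=\frac{P_rz}{\sqrt\eta},\qquad\hat\tau=\frac{\sqrt m}{\|\psi\|_2},\qquad y=\tilde x+\hat\tau^2A_J^\top\psi.$$

(iii) Let $\hat x^{(q)}$ be the projection of $\mathcal D(y,\hat\tau)$ onto the Euclidean ball with center $\tilde x$ and radius $\eta^4\sqrt m$. If $\psi=0$, put $\hat x^{(q)}=\tilde x$.

(iv) Put $\hat f_{J_q}=\mathcal D(b_{J_q}-A_{J_q}\hat x^{(q)},1)$.

The output is $\hat x=\hat x^{(1)}$ and $\hat f$.

**Remark 2.1.** For an $s$-sparse signal and a $t$-sparse corruption, Theorem 2.2 requires only $t\le(1-\alpha)m$ and $m\gtrsim s\log(\mathrm en/s)$. Part (ii) gives the bound (1.2) for our estimator whenever $\lambda^2\gtrsim1/L$. The last step of the proof of [27, Theorem 2.1] uses the same restriction on $\lambda$. If $t=o(m)$, then $\tau_0=(1+o(1))\sigma$ by (2.16) below.

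**Remark 2.2.** The logarithmic factor can disappear. Take $T=16\tau_*\sigma\sqrt L$, with $\tau_*$ from (2.8) below. Suppose that $x_0$ is $s$-sparse, $f_0$ is $t$-sparse, and all their nonzero entries exceed $T$ in absolute value. Then (2.17) bounds the right side of (2.3) by

$$(1+\varepsilon)^3\,\frac{\sigma^2(s+1)m}{m-t-1}+O(\sigma^2\sqrt L).$$

For comparison, least squares with both supports known has risk $\sigma^2sm/(m-t-s-1)$.

### 2.1. Auxiliary results for the oracle inequalities

We choose $Q$ first and $K_1$ afterwards, both sufficiently large. The letter $C$ denotes absolute constants. The letters $c,K$ denote constants that may depend on $\varepsilon,\alpha,Q$, but not on $K_1$. Condition (2.2) gives $m\ge K_1$, $T^2\le m/K_1$ and $L\le m/K_1+\log m$. Hence

$$D\le\sqrt m,\qquad W\le\eta\sqrt m.\tag{2.5}$$

For a finite measure $G$, write

$$p_G=G*\phi,\qquad\psi_G=-p_G'/p_G,\qquad I(G)=\int\psi_G^2p_G,\qquad I_W(G)=\int_{-W}^W\psi_G^2p_G.$$

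Terms involving the zero measure are read as zero. Define $\operatorname{mmse}_W$ as $\operatorname{mmse}$, but using only rules with $g(y)=y$ for $|y|>W$. For $\theta\in\mathbb R^N$, put $R_W(\theta,\tau)=N\operatorname{mmse}_W(G_\theta,\tau)$.

If $X\sim G$, then $\psi_G(X+Z)=\mathbb E[Z\mid X+Z]$. This gives

$$\operatorname{mmse}(G,1)=1-I(G),\qquad\operatorname{mmse}_W(G,1)=1-I_W(G).\tag{2.6}$$

By Jensen's inequality, for every finite measure $G$, Borel set $B$ and $j\ge1$,

$$\int_B|\psi_G|^jp_G\le\int\mathbb E\big[|Z|^j1_{\{u+Z\in B\}}\big]G(du).\tag{2.7}$$

The functional $I$ is subadditive. If $G$ has density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$, or a translate of it, then $I(G)\le\pi^2/a^2$, because convolution does not increase Fisher information.

For $H\in\Pi_T(f_0)$, condition (2.1) gives $2\alpha\phi(1/\alpha)\le2p_H(0)\le\int|p_H'|\le\sqrt{I(H)}$. Therefore

$$1\le\tau_0\le\tau_*:=\big(2\alpha\phi(1/\alpha)\big)^{-1}.\tag{2.8}$$

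We assume $2\tau_*\le\sqrt Q\le Q/9$. Finally, put $w=4\sqrt L$ and

$$\omega=\mathbb E[Z^21_{\{|Z|>w\}}]\le\sqrt3\,(n+m)^{-4}.$$

The first lemma shows that little is lost by leaving large observations unchanged.

**Lemma 2.1.** *Let $0<\tau\le Q/9$ and $W'\in\{W-1,W\}$. Let $G$ be a probability measure and $\ell=G(\{|u|>T\})$. There is a probability measure $G'$ on $[-W',W']$, equal to $G$ on $[-T,T]$, such that*

$$\operatorname{mmse}_{W'}(G,\tau)\le\operatorname{mmse}(G',\tau)+\tau^2\big(2\eta\ell+(n+m)^{-1}\big).\tag{2.9}$$

*Consequently, for $\theta\in\mathbb R^N$ with $N\le n+m$,*

$$R_{W'}(\theta,\tau)\le(1+2\eta)\mathcal R_T(\theta,\tau)+\tau^2,\tag{2.10}$$

*and some $G'\in\Pi_T(\theta)$ supported in $[-W,W]$ satisfies*

$$N\operatorname{mmse}(G',\tau)\ge(1-2\eta)\mathcal R_T(\theta,\tau)-2\tau^2.\tag{2.11}$$

*Proof.* We use only $W'\ge T+2Qw\tau$, so we may rescale to $\tau=1$. Divide $\{T<|u|\le T+2Qw\}$ into $Q$ shells of width $2w$. One of them, say $\{y_0-w<|u|\le y_0+w\}$, has $G$-mass at most $\eta\ell$.

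Let $G_1$ be the restriction of $G$ to $\{|u|\le y_0+w\}$, and let $G_2=G-G_1$. Let $G_3$ have the same mass as $G_2$ and a $\cos^2$ density on $(T,T+2Qw)$. Put $G'=G_1+G_3$. Then $I(G')\le I(G_1)+\eta\ell$.

Write $p_i,\psi_i$ for $p_{G_i},\psi_{G_i}$, and put $p=p_1+p_2$ and $B=[-y_0,y_0]$. By the choice of the shell and (2.7),

$$\int_{B^c}\psi_1^2p_1\le\eta\ell+\omega,\qquad\int_Bp_2\le\omega,\qquad\int_B\psi_2^2p_2\le\omega.$$

Also $\int\psi_1^2p_1\le1$ and $\int\psi_1^4p_1\le3$. Pointwise,

$$\frac{p_1'^2}{p_1}-\frac{p'^2}{p}\le\frac{p_1p_2}{p}\big(\psi_1^2+2|\psi_1\psi_2|\big)\le\sqrt{p_1p_2}\,\Big(\frac{\psi_1^2}{2}+|\psi_1\psi_2|\Big).$$

By the Cauchy–Schwarz inequality, the integral of the right side over $B$ is at most $2\sqrt\omega$. Thus $I(G')\le I_{W'}(G)+2\eta\ell+3\sqrt\omega$, and (2.6) gives (2.9).

All $G\in\Pi_T(\theta)$ have the same $\ell$. Spread this mass with a $\cos^2$ density over $(T,T+2a)$. The resulting measure has $I\le1-\ell+\pi^2/a^2$. Letting $a\to\infty$ shows that $N\ell\tau^2\le\mathcal R_T(\theta,\tau)$. Now (2.10) follows from (2.9) with $G=G_\theta$. Since $\operatorname{mmse}\le\operatorname{mmse}_W$, (2.11) follows by taking $G$ close to the supremum in Definition 1.1. □

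Next we analyze the denoiser, allowing small errors in the mean and the covariance.

**Lemma 2.2.** *Let $y\sim\mathcal N(\theta+\Delta,\tau^2I+V)$ in $\mathbb R^N$, where $N\le n+m$, $1/2\le\tau\le\sqrt Q$ and $\|V\|_{\rm op}\le\eta\tau^2$. Then $\hat\theta=\mathcal D(y,\tau)$ satisfies*

$$\mathbb E\|\hat\theta-\theta\|_2^2\le\exp\big(3\eta+4Q\|\Delta\|_2^2\big)R_W\big(\theta,\sqrt{1+3\eta}\,\tau\big)+3\|\Delta\|_2^2+12\|V\|_F^2+6Q^2D.\tag{2.12}$$

*If also $\|\Delta\|_2\le\sqrt L$, then with probability at least $1-3(n+m)^{-2}$,*

$$\|\hat\theta-\theta\|_2^2\le K\Big(\sum_i\min\{\theta_i^2,L\}+\|V\|_F^2+D+L\Big).\tag{2.13}$$

*Proof.* Put $P=P_{y'}$, and let $g$ be any rule with $g(y)=y$ for $|y|>W$. Then $g([y'])-[y']$ lies in the range of $P$. Hence

$$\hat\theta-\theta=P(y''-\theta)+(I-P)\big(g([y'])-\theta\big),$$

and so

$$\|\hat\theta-\theta\|_2^2\le\|P(y''-\theta)\|_2^2+\|g([y'])-\theta\|_2^2.\tag{2.14}$$

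The vector $u=y'-\theta-\Delta$ has a covariance $\Sigma$ with $\tau^2I\preceq\Sigma\preceq(1+2\eta)\tau^2I$. Since $\operatorname{Cov}(y'',y')=V$, we can write

$$y''-\theta=\Delta+V\Sigma^{-1}u+\nu.$$

Here $\nu$ is centered Gaussian, independent of $(u,U)$, with covariance at most $2Q\tau^2I$. Therefore

$$\mathbb E\|P(y''-\theta)\|_2^2\le3\big(\|\Delta\|_2^2+\tau^{-2}\|V\|_F^2+2Q\tau^2D\big).$$

For the second term of (2.14), the rounding error $[y_i']-y_i'$ is uniform on $[-\eta/2,\eta/2]$ and independent of $y_i'$. Given this error, $[y_i']-\theta_i$ has law $\mathcal N(a,\Sigma_{ii})$ with $a^2\le2\|\Delta\|_2^2+\eta^2/2$. Let $\tau_1^2=(1+3\eta)\tau^2$, so that $\tau_1^2-\Sigma_{ii}\ge\eta/4$. The density ratio of $\mathcal N(a,\Sigma_{ii})$ to $\mathcal N(0,\tau_1^2)$ is everywhere at most

$$\frac{\tau_1}{\sqrt{\Sigma_{ii}}}\exp\Big(\frac{a^2}{2(\tau_1^2-\Sigma_{ii})}\Big)\le\exp\big(3\eta+4Q\|\Delta\|_2^2\big).$$

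Summing over $i$ and minimizing over $g$ proves (2.12).

For (2.13), put $\Lambda=Q^2\sqrt L/2$. With probability at least $1-(n+m)^{-2}$ we have $\|u\|_\infty\le5\sqrt{QL}$, and hence $\|[y']-\theta\|_\infty\le\Lambda$. Take $g(y)=y1_{\{|y|>2\Lambda\}}$. The second term of (2.14) is then at most $9\sum_i\min\{\theta_i^2,\Lambda^2\}$.

A centered Gaussian vector with covariance $\Sigma_0$ has norm at most $\sqrt{\operatorname{tr}\Sigma_0}+2\sqrt{L\|\Sigma_0\|_{\rm op}}$, except with probability $(n+m)^{-2}$. Applying this to $V\Sigma^{-1}u$, and to $P\nu$ given $(u,U)$, bounds the first term. □

The linear program in step (i) only needs to give a rough estimate.

**Lemma 2.3.** *With probability at least $1-\exp(-cm)$, we have $\|\tilde x-x_0\|_2\le\eta^4\sqrt m$.*

*Proof.* Put $N=|S|\ge\eta m/2$, $B=\sqrt mA_S$, $\xi=(f_0+e)_S$, $\rho=\eta^5$ and $a=\eta\rho^2$. Let $\beta=(x_0)_{\max(k)}/\sqrt m$ and $\beta'=(x_0)_{-\max(k)}/\sqrt m$. Since $s\le k$, we have $\|\beta'\|_2\le K_1^{-1/2}$. The vector $\tilde x/\sqrt m-\beta$ minimizes the convex function

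$$\Phi(d)=\frac1N\|\xi+B\beta'-Bd\|_1+\frac{2a}{\rho\sqrt k}\|\beta+d\|_1.$$

Except with probability $\exp(-cm)$, the fold $S$ contains at least $\alpha N/2$ of the indices counted in (2.1). Each of them independently satisfies $|\xi_j|\le\rho$ with probability at least $2\rho\phi(2/\alpha)$. Since $Q$ is large, at least $25\eta\rho N$ indices satisfy $|\xi_j|\le\rho$, except with probability $\exp(-cm)$. Condition on such $S$ and $\xi$.

Let

$$F(d)=\frac{\|\xi-Bd\|_1-\|\xi\|_1}{N},\qquad\mathcal B=\{d:\|d\|_2\le\rho,\ \|d\|_1\le3\rho\sqrt k\}.$$

Then $\mathbb EF(d)=\frac2N\sum_j\mathbb E(\|d\|_2Z-|\xi_j|)_+\ge0$. Since $2\mathbb E(Z-1)_+>0.16$, we have $\mathbb EF(d)\ge4a$ when $\|d\|_2=\rho$.

For $g\sim\mathcal N(0,I_n)$ we have $\sup_{d\in\mathcal B}\langle g,d\rangle\le4\rho\|g_{\max(k)}\|_2$. Symmetrization and contraction give

$$\mathbb E\sup_{\mathcal B}(\mathbb EF-F)\le\frac{8\rho}{\sqrt N}\,\mathbb E\|g_{\max(k)}\|_2\le C\rho\sqrt{\frac{k\log(\mathrm en/k)}{N}}\le\frac a2.$$

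The supremum is a $\rho/\sqrt N$-Lipschitz function of $B$. So, except with probability $\exp(-cm)$, it is at most $a$, and also $2\|B\beta'\|_1/N\le4\|\beta'\|_2<a$. On this event, for $d\in\mathcal B$,

$$\Phi(d)-\Phi(0)>\mathbb EF(d)-2a+\frac{2a}{\rho\sqrt k}\big(\|\beta+d\|_1-\|\beta\|_1\big).$$

Since $\beta$ is $k$-sparse, the last bracket is at least $-\rho\sqrt k$ and at least $\|d\|_1-2\rho\sqrt k$. Thus $\Phi(d)>\Phi(0)$ both when $\|d\|_2=\rho$ and when $\|d\|_1=3\rho\sqrt k$, that is, on the whole boundary of $\mathcal B$. By convexity every minimizer lies in $\mathcal B$. Hence $\|\tilde x-x_0\|_2\le(\rho+K_1^{-1/2})\sqrt m\le\eta^4\sqrt m$. □

The main step is the following. It shows that step (ii) turns the corrupted measurements into a direct Gaussian observation of $x_0$, with noise level at most about $\tau_0$.

**Proposition 2.1.** *Condition on the folds and on $\tilde x$, and suppose that $h=x_0-\tilde x$ satisfies $\|h\|_2\le\eta^4\sqrt m$. Let $\mathcal F$ be generated by $A_Jh+e_J$ and by the variables $z,U$ of step (ii). There are an event $\Omega'\in\mathcal F$ with $\mathbb P(\Omega')\ge1-\exp(-cm)$ and a variable $\Gamma\ge0$ with $\mathbb P(\Gamma>x)\le2\exp(-x^2/2)$ such that the following holds on $\Omega'$. Given $\mathcal F$, the vector $y$ has law $\mathcal N(x_0+\Delta,\hat\tau^2I+V)$, where*

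$$\tfrac12\le\hat\tau\le(1+\varepsilon/2)\tau_0,\qquad\|V\|_F\le\eta\hat\tau^2,\qquad\|\Delta\|_2\le4\eta^2(1+\Gamma).$$

*Proof.* *Step 1: the conditional law.* The vector $\zeta=A_Jh+e_J$ has law $\mathcal N(0,vI)$ with $v=1+\|h\|_2^2/m$. Put

$$u=\zeta+\sqrt\eta\,z,\qquad\nu=\zeta/v-z/\sqrt\eta,\qquad v_1=v+\eta\le1+2\eta.$$

The Gaussian vectors $u$ and $\nu$ are uncorrelated, hence independent. The entries of $\nu$ are independent with variance at most $2Q$. Since $r=(f_0)_J+u$, the projection $P=P_r$ depends only on $(u,U)$. Moreover,

$$\psi=(Pu-vP\nu)/v_1.\tag{2.15}$$

Given $\mathcal F$, the rows of $A_J$ are independent Gaussian vectors with means $\zeta_jh/(mv)$ and covariance $(I-hh^\top/(mv))/m$. The definition of $\psi$ gives $\langle\psi,z\rangle/\sqrt\eta=\|\psi\|_2^2$, so $\langle\psi,\zeta\rangle/v=\|\psi\|_2^2+\langle\psi,\nu\rangle$. Therefore $y$ has the stated law, with

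$$\Delta=\frac{\hat\tau^2}{m}\langle\psi,\nu\rangle h,\qquad V=-\frac{\hat\tau^2hh^\top}{mv}.$$

The bound on $V$ follows.

*Step 2: the noise level.* Let $G=G_{f_0}$ and $\kappa=Q^{1/4}$. On $[-W+1,W-1]$, let $g$ be $\psi_G$ clipped to $[-\kappa,\kappa]$. Elsewhere let $g=0$. By (2.6), (2.7) and (2.10),

$$\frac1m\sum_{j=1}^m\mathbb E\big[2Zg(f_0(j)+Z)-g(f_0(j)+Z)^2\big]=\int(2\psi_Gg-g^2)p_G\ge I_{W-1}(G)-\frac3{\kappa^2}\ge\tau_0^{-2}-6\sqrt\eta.$$

Each term of this sum is at most $1$, and $J$ omits at most $3\eta m$ indices.

Fix $U$, and let a bar denote averaging a function over each grid cell. The vector $\bar g(r)$ lies in the range of $P$. Hence

$$\|Pu\|_2^2\ge\sum_{j\in J}X_j,\qquad X_j=2u_j\bar g(r_j)-\bar g(r_j)^2.$$

Let $\chi_0$ be the density of $\mathcal N(f_0(j),v_1)$, and let $\chi_1(y)=(y-f_0(j))\chi_0(y)$. By Jensen's inequality on each cell,

$$\mathbb EX_j\ge\int(2\bar\chi_1g-\bar\chi_0g^2).$$

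For $i=0,1$, we have $\|\bar\chi_i-\chi_i\|_{L^1}\le\eta\|\chi_i'\|_{L^1}\le C\eta$. Replacing $v_1$ by $1$ also changes $\chi_i$ by at most $C\eta$ in $L^1$. So $\mathbb EX_j$ is at least the $j$th term of the sum above minus $C\kappa^2\eta$.

The $X_j$ are independent with sub-Gaussian norms at most $C\kappa^2$. It follows that

$$\Omega'=\big\{m(\tau_0^{-2}-C\sqrt\eta)\le\|Pu\|_2^2\le2m,\ \ \|P\nu\|_2\le\eta\sqrt m\big\}$$

has probability at least $1-\exp(-cm)$. For the two upper bounds we used $\|Pu\|_2\le\|u\|_2$, $\operatorname{rank}P\le\sqrt m$ and Gaussian concentration. On $\Omega'$, (2.15) gives

$$\frac{\|Pu\|_2}{1+2\eta}-\eta\sqrt m\le\|\psi\|_2\le2\sqrt m.$$

By (2.8), the bounds on $\hat\tau$ follow for large $Q$.

*Step 3: the bias.* Put

$$\Gamma_1=\frac{|\langle Pu,\nu\rangle|}{\|Pu\|_2},\qquad\Gamma_2=\big(\|P\nu\|_2-\sqrt{2QD}\big)_+,\qquad\Gamma=\frac{\max\{\Gamma_1,\Gamma_2\}}{\sqrt{2Q}},$$

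with $0/0=0$. Conditioning on $(u,U)$ gives the tail bound for $\Gamma$. On $\Omega'$, (2.5) yields

$$\|P\nu\|_2^2\le4QD+2\Gamma_2^2\le(4Q+2\eta\Gamma_2)\sqrt m.$$

By (2.15), $|\langle\psi,\nu\rangle|\le\sqrt{2m}\,\Gamma_1+\|P\nu\|_2^2$. Since $\hat\tau^2\le Q$, we conclude that

$$\|\Delta\|_2\le\eta^3\big(\sqrt2\,\Gamma_1+4Q+2\eta\Gamma_2\big)\le4\eta^2(1+\Gamma).\qquad\square$$

### 2.2. Proof of Theorem 2.1

*Proof.* Let $\Omega_q$ be the intersection of the events of Lemma 2.3 and Proposition 2.1 in round $q$, and let $\Omega=\bigcap_q\Omega_q$. Then $\mathbb P(\Omega)\ge1-\exp(-cm)$.

On $\Omega_q$, the ball in step (iii) contains $x_0$. So the projection does not increase the error, and $E_q:=\|\hat x^{(q)}-x_0\|_2^2\le4\eta^8m$. Apply (2.12) conditionally on $\mathcal F$. For large $Q$,

$$\sqrt{1+3\eta}\,\hat\tau\le(1+\varepsilon)\tau_0,\qquad\mathbb E\exp\big(64\eta^3(1+\Gamma)^2\big)\le1+\eta.$$

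By (2.10) and the monotonicity of $\mathcal R_T$ in the noise level,

$$\mathbb E[E_q1_{\Omega_q}]\le(1+C\eta)\mathcal R_T(x_0,(1+\varepsilon)\tau_0)+KD.$$

This proves (2.3).

Given the folds, $\hat x^{(q)}$ and $\Omega_q$ are independent of $(A_{J_q},e_{J_q})$. Conditionally on them, the input of step (iv) has law $\mathcal N((f_0)_{J_q},I+V_q)$ with $V_q=(E_q/m)I$. On $\Omega_q$ we have $\|V_q\|_{\rm op}\le\eta$ and $\|V_q\|_F^2\le4\eta^8E_q$.

Apply (2.12) with $\tau=1$ and $\Delta=0$, and sum over $q$. Since one rule can be used on all folds, $\sum_qR_W((f_0)_{J_q},\cdot)\le R_W(f_0,\cdot)$. With (2.10), we obtain

$$\mathbb E\big[\|\hat f-f_0\|_2^2\,1_\Omega\big]\le(1+C\eta)\mathcal R_T(f_0,1+\varepsilon)+48\eta^8\sum_q\mathbb E[E_q1_{\Omega_q}]+KD.$$

This proves (2.4).

It remains to treat $\Omega^c$. Comparison with $x=0$ in step (i) gives $\|\tilde x\|_1\le\lambda\|b_S\|_1$. Hence $\|\hat x^{(q)}\|_2\le K\sqrt m(1+\|b\|_2)$ always. In step (iv), $\|\mathcal D(y,1)\|_2\le2\|y\|_2+2\sqrt Q\|z\|_2+\sqrt m$. Using again the independence of $A_{J_q}$ and $\hat x^{(q)}$, we see that the total squared error has $L^2(\mathbb P)$ norm at most $Km(\|x_0\|_2^2+\|f_0\|_2^2+m)$. The Cauchy–Schwarz inequality proves the last assertion, after decreasing $c$. □

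### 2.3. Proof of Theorem 2.2

*Proof.* (i) In unit noise, soft thresholding at level $a$ has risk at most $\exp(-a^2/2)+(1+a^2)\min\{u^2,1\}$ at mean $u$ [7, 15]. Let $\theta\in\mathbb R^N$ and $d=\sum_i\min\{\theta_i^2,1\}$. If $T\ge1$, every $G\in\Pi_T(\theta)$ has $N\int\min\{u^2,1\}\,dG=d$. Taking $a^2=2\log(N/d)$ gives

$$\mathcal R_T(\theta,\tau)\le2\tau^2d\log(\mathrm eN/d),\qquad\tau\ge1,\tag{2.16}$$

where the right side is zero if $d=0$. Substitute this into (2.4).

(ii) Let $\mathcal S$ be the sum in brackets. Except with probability $2(n+m)^{-2}$ we have $\Gamma\le2\sqrt L$, and then $\|\Delta\|_2\le\sqrt L$. Repeat the preceding proof with (2.13) in place of (2.12). Since now $D\le KL$, the total squared error is at most $K(\mathcal S+L)$, except with probability

$$\exp(-cm)+8Q(n+m)^{-2}\le(n+m)^{-1}.$$

Take $K_3=1+\sqrt{2K}$. If $\mathcal S<L$, then $\|x_0\|_2^2+\|f_0\|_2^2=\mathcal S$. The output is then replaced by zero, and its squared error equals $\mathcal S$. If $\mathcal S\ge L$, the replacement moves the output by at most $K_3\sqrt{\mathcal S}$. The claim follows in both cases. □

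We also record the bound used in Remark 2.2. In unit noise, hard thresholding at $w$ has risk $\omega$ at zero, and risk at most $1+4\omega$ at any mean with $|u|>2w$. Hence, if $N\le n+m$ and all nonzero entries of $\theta$ exceed $T\ge2w\tau$ in absolute value,

$$\mathcal R_T(\theta,\tau)\le\tau^2(\|\theta\|_0+1).\tag{2.17}$$

## 3. Lower Bounds for Corrupted Compressed Sensing

A constant estimator has zero error at one pair. A lower bound must therefore average over pairs that resemble $(x_0,f_0)$. We resample the entries of size at most $T$ and redraw the larger ones.

**Theorem 3.1.** *Assume (2.1) and (2.2). There are $G\in\Pi_T(x_0)$ and $H\in\Pi_T(f_0)$, supported in $[-\sigma\sqrt m,\sigma\sqrt m]$, with the following property. Let $x$ and $f$ have independent entries with laws $G$ and $H$, and let $b=Ax+f+e$. Then every estimator, even one that knows $G$ and $H$, satisfies*

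$$\mathbb E\|\hat x-x\|_2^2\ge(1-\varepsilon)\mathcal R_T(x_0,(1-\varepsilon)\tau_0)-2\tau_0^2,$$

$$\mathbb E\|\hat f-f\|_2^2\ge(1-\varepsilon)\mathcal R_T(f_0,\sigma)-2\sigma^2.$$

For the minimax risk, define

$$M(\gamma)=\sup\{\operatorname{mmse}(G,1):G(\{0\})\ge1-\gamma\}.$$

It is known that $M(\gamma)\sim2\gamma\log(1/\gamma)$ as $\gamma\to0$ [15, Chapter 8]. Since $M$ is concave, it is therefore continuous on $[0,1)$. The argument for (2.8) shows that $M<1$ there.

**Theorem 3.2.** *Let $\Theta$ be the set of pairs with $\|x_0\|_0\le s$, $\|f_0\|_0\le t$ and all entries at most $\sigma m$ in absolute value. Suppose that $m\le n$, $s\to\infty$, $s/n\to0$, $s\log(n/s)/m\to0$ and $t/m\to\gamma\in[0,1)$. Then*

$$\inf_{\hat x}\sup_\Theta\mathbb E\|\hat x-x_0\|_2^2=(1+o(1))\,\frac{2\sigma^2s\log(n/s)}{1-M(\gamma)}.$$

**Remark 3.1.** For $\gamma=0$, this is the constant found in [11, 23] without corruption. The factor $1/(1-M(\gamma))$ is the exact price of a corrupted fraction $\gamma$.

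### 3.1. Auxiliary results for the lower bounds

We replace the corrupted measurements by direct Gaussian observations, one at a time, as in Lindeberg's method.

**Proposition 3.1.** *Let $x$ and $f$ have independent entries with laws $G$ and $H$, and let $\sigma=1$. Suppose that $G$ is supported in $[-\beta\sqrt m,\beta\sqrt m]$ with $\beta\le1/10$, and that*

$$0<\tau^2\le(I(H)+12\beta)^{-1}-\beta^2.$$

*Let $x_{-i}$ denote the entries of $x$ other than $x_i$. Then every estimator satisfies*

$$\mathbb E[(\hat x_i-x_i)^2\mid x_{-i}]\ge\operatorname{mmse}(G,\tau).$$

*Proof.* Put $\vartheta=x_i/\sqrt m$ and $p=p_H$. Given $x_{-i}$, the data reduce to $m$ conditionally independent copies of $O=(g,g\vartheta+\xi)$, where $g\sim\mathcal N(0,1)$ and $\xi\sim p$. The density of $O$ is $q_\vartheta(g,y)=\phi(g)p(y-g\vartheta)$. We first show that

$$\int\frac{(\partial_\vartheta q_\vartheta)^2}{q_{\vartheta'}}\le I(H)+12\beta\qquad\text{for }|\vartheta|,|\vartheta'|\le\beta.\tag{3.1}$$

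For fixed $d$, let $\Lambda=p(\xi)/p(\xi+d)$. Then $\mathbb E\Lambda\ge1$. Joint convexity of $(a,b)\mapsto a^3/b^2$ gives

$$\mathbb E\Lambda^2\le\int\frac{\phi(y)^3}{\phi(y+d)^2}\,dy=\exp(3d^2).$$

By (2.7) and the Cauchy–Schwarz inequality,

$$\int\frac{p'(y)^2}{p(y+d)}\,dy=\mathbb E[\psi_H(\xi)^2\Lambda]\le I(H)+\sqrt{3(\exp(3d^2)-1)}.$$

Set $d=g(\vartheta-\vartheta')$, multiply by $g^2$ and average over $g$. The result is at most

$$I(H)+3\big((1-24\beta^2)^{-1/2}-1\big)^{1/2}\le I(H)+12\beta.$$

This proves (3.1).

Now let $\mu$ be any prior on $[-\beta,\beta]$, with mean $\bar\vartheta$ and variance $v$. Write $q_\vartheta-q_{\bar\vartheta}$ as the integral of its derivative. This gives a probability measure $\tilde\mu$ on $[-\beta,\beta]$ with

$$\int(\vartheta-\bar\vartheta)q_\vartheta\,d\mu=v\int\partial_\vartheta q_\vartheta\,d\tilde\mu.$$

Joint convexity of $(a,b)\mapsto a^2/b$ and (3.1) yield

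$$\operatorname{Var}\big(\mathbb E[\vartheta\mid O]\big)=v^2\int\frac{(\int\partial_\vartheta q_\vartheta\,d\tilde\mu)^2}{\int q_\vartheta\,d\mu}\le v^2(I(H)+12\beta)\le\frac{v^2}{v+\tau^2}.$$

For $O'=\vartheta+\tau Z$, the best linear estimator already reduces the variance by $v^2/(v+\tau^2)$. Thus, for every such prior,

$$\mathbb E\operatorname{Var}(\vartheta\mid O)\ge\mathbb E\operatorname{Var}(\vartheta\mid O').$$

Apply this with $\mu$ equal to the posterior given the other $m-1$ observations. It shows that replacing one copy of $O$ by a copy of $O'$ does not increase the Bayes risk. After $m$ replacements, the data are equivalent to $x_i+\tau Z$. □

### 3.2. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Use (2.11) to choose $H$ for $(f_0,1)$ and $G$ for $(x_0,\tau)$, where $\tau=(1-\varepsilon)\tau_0$. By (2.5), both are supported in $[-\eta\sqrt m,\eta\sqrt m]$.

If $x$ is revealed, the data reduce to $f+e$. The risk for $f$ is therefore at least $m\operatorname{mmse}(H,1)$, which proves the second bound.

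By (2.6) and (2.11), $I(H)\le\tau_0^{-2}+4\eta$. For large $Q$, (2.8) gives $\tau^2\le(\tau_0^{-2}+16\eta)^{-1}-\eta^2$. Proposition 3.1 with $\beta=\eta$ shows that the risk for $x$ is at least $n\operatorname{mmse}(G,\tau)$. This proves the first bound. □

*Proof of Theorem 3.2.* For the upper bound, apply (2.3) without the indicator, with $T=0$ and $\alpha=(1-\gamma)/2$. We have

$$\mathcal R_0(x_0,\tau)\le n\tau^2M(s/n),\qquad\tau_0^2\le\frac1{1-M(t/m)}.$$

Both remainder terms are $o(s\log(n/s))$, uniformly on $\Theta$. Let $\varepsilon\to0$ after taking the limit.

For the lower bound, fix $\delta\in(0,1)$ and put

$$\gamma'=(1-\delta)\gamma,\qquad\gamma''=(1-\delta)s/n,\qquad\tau^2=\frac{1-\delta}{1-M(\gamma')}.$$

Take $Q$ large, and apply (2.9) with $T=0$ to priors that nearly attain $M(\gamma')$ and, after scaling by $\tau$, $M(\gamma'')$. For large $n$, this gives $H$ and $G$ on $[-W,W]$ with

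$$H(\{0\})\ge1-\gamma',\qquad I(H)\le1-M(\gamma')+3\eta,$$

$$G(\{0\})\ge1-\gamma'',\qquad n\operatorname{mmse}(G,\tau)\ge\tau^2\big(nM(\gamma'')-2s-2\big).$$

Since $W=o(\sqrt m)$, Proposition 3.1 applies with $\beta=\eta$.

Draw $(x,f)$ from these priors. Clipping the entries of an estimator to $[-W,W]$ does not increase its loss at such a pair. Let $\hat x$ denote the clipped estimator. The maximal risk over $\Theta$ is at least

$$\sum_i\mathbb E\big[(\hat x_i-x_i)^2\,1_{\{\|x_{-i}\|_0<s\}}\big]-4nW^2\,\mathbb P(\|f\|_0>t).$$

The probability in the last term is zero if $\gamma=0$, and exponentially small in $m$ otherwise. Since $\log n=o(m)$, that term tends to zero. Since $s\to\infty$, we have $\mathbb P(\|x_{-i}\|_0<s)\to1$. By Proposition 3.1, the sum is at least

$$(1-o(1))\,2(1-\delta)\tau^2s\log(n/s).$$

Letting $\delta\to0$ completes the proof. □

## 4. Conclusions and Comments

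We proved an oracle inequality for corrupted compressed sensing with leading constant $1+\varepsilon$, valid for any fixed fraction below one of gross corruptions. The corruption can be estimated as well as if it were observed directly at noise level $\sigma$. The signal can be estimated as well as if it were observed directly at noise level $\tau_0$. Theorems 3.1 and 3.2 show that these levels cannot be lowered.

The results have the following limits.

- The upper and lower bounds use noise levels that differ by factors $1\pm\varepsilon$. Near a detection threshold, such a change can alter $\mathcal R_T$ considerably.
- The pair $(x_0,f_0)$ is fixed independently of $(A,e)$. The theorems of [27] are stated in this way too, but their proof for sparse pairs is uniform over all pairs, and ours is not.
- For approximately sparse signals, we require a tail energy of at most $m\sigma^2/K_1$. No such condition appears in [27, Section 3].
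- The constants are large, and we have not tried to optimize them.
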